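# Tseng's extragradient method for monotone vector fields: a curvature-free step size on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tseng's extragradient method for finding a zero, assumed to exist, of a monotone and globally Γ-Lipschitz vector field. On every symmetric Hadamard manifold, the unmodified method converges with any constant step size $\mu\le 1/(4\Gamma)$, whatever the curvature, the dimension and the initial distance $D$ to a solution. The residual of the last iterate is $O(D/(\mu\sqrt n))$. The constant depends only on the manifold, and is at most $4m^{1/30}$ for $m\times m$ positive definite matrices. For strongly monotone fields, the linear rate has the Euclidean order, with an absolute constant.

Some hypothesis on the manifold is necessary. On a three-dimensional Hadamard manifold of bounded curvature, we exhibit one monotone Lipschitz field for which every constant step size leads to divergence from suitable starting points. The example disproves the convergence theorems of Khammahawong, Kumam, Chaipunya and Plubtieng. When the curvature is only bounded below, we restore convergence by a clipped step or a line search. We also give last-iterate bounds for a projected variant on bounded feasible sets.

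**MSC:** 47J20; 47H05; 53C35; 65K15; 90C33

**Keywords:** Hadamard manifold; Symmetric space; Monotone vector field; Tseng's extragradient method; Last-iterate convergence

## 1 Introduction

Variational inequalities go back to Stampacchia [1] and include convex minimization, saddle point problems and monotone games. For a monotone Γ-Lipschitz operator $T$ on a Hilbert space, the standard methods are those of Korpelevich [2] and Tseng [3]. Without constraints, both read
$$y_n=x_n-\mu Tx_n,\qquad x_{n+1}=y_n+\mu(Tx_n-Ty_n).$$
If $\mu<1/\Gamma$ and a zero lies at distance $D$ from $x_0$, the iterates converge weakly and $\|Tx_n\|=O(D/(\mu\sqrt n))$ [4, 5]. This order is sharp [6].

Let $K$ be a nonempty closed geodesic convex subset of a Hadamard manifold $M$. Németh [7] introduced the problem of finding $p\in K$ such that
$$\langle Tp,\exp_p^{-1}q\rangle\ge0\qquad\forall q\in K.\tag{1}$$
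Tseng's method was adapted to (1) by Chen, Liu and Chang [8] and by Khammahawong, Kumam, Chaipunya and Plubtieng [9]. The theorems of [9] assert that the Euclidean step size rules work on every Hadamard manifold. Their proofs use [9, Remark 2]:
$$\langle v,\exp_x^{-1}y\rangle\le\langle v,\exp_x^{-1}z\rangle+\langle v,P_{x,z}\exp_z^{-1}y\rangle\qquad\forall v\in T_xM.$$
Replacing $v$ by $-v$ turns this into an identity that holds only on flat manifolds; compare [10]. The examples in [9] are flat too. Thus [9] does not decide whether Γ alone determines an admissible step size on a curved space.

For $K=M$, the iteration of [9] coincides with the corrected extragradient method of Zhang, Zhang and Sra [11]. Suppose that the curvature is at least $-\kappa^2$, and put $\zeta=1+\kappa D$. The analyses in [11–13] use steps of order $1/(\Gamma\sqrt\zeta)$ and lose a factor $\sqrt\zeta$ in the rates. Hu et al. [14] proved a last-iterate rate $O(\zeta\Gamma D/\sqrt n)$ for a different scheme. They left open both the last iterate of the corrected method and the constrained case.

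Some curvature-free results are known. Cai et al. [15] showed that the forward method needs $O((\Gamma/\sigma)^2\log(1/\varepsilon))$ steps for σ-strongly monotone fields. They asked for a curvature-independent bound that is linear in $\Gamma/\sigma$, and for a curvature-independent last-iterate rate under monotonicity alone. For min-max problems, Roux, Martínez-Rubio and Pokutta [16] remove ζ from the number of gradient evaluations, up to logarithms, by solving auxiliary optimization problems. For convex minimization in hyperbolic space, gradient descent has its Euclidean rates [17].

We prove that on symmetric spaces, for monotone fields and $K=M$, Tseng's method needs no modification. With $\mu=1/(4\Gamma)$ it converges, and
$$\|Tx_n\|\le\frac{16\,\Gamma D}{\sqrt{n+1}}\,\min\{h,n+1\}^{1/15},$$
where $h$ is a scale-invariant constant of $M$. Under strong monotonicity it needs $O((\Gamma/\sigma)\log(1/\varepsilon))$ steps. For globally Lipschitz fields on symmetric Hadamard manifolds, this answers both questions of [15].

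The proof has three parts.

1. Monotonicity and Lipschitz continuity bound the curvature *in the direction of the field* by $\Gamma^2$. The holonomy idea behind this is due to Petrunin, and appears for gradients on hyperbolic space in [18, Proposition 51].
2. This bound makes the residual decrease by a multiple of the squared correction. The Euclidean model for this step is [4, 5].
3. We sum the curvature errors against that decrease, instead of absorbing them one iteration at a time.

Section 2 contains the geometric tools. Section 3 treats prescribed steps, a line search and a projected variant. Section 4 gives examples, including the counterexample, and Section 5 concludes.

## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold with curvature tensor $R$. We write $[x,y]$ for the geodesic segment and $P_{y,x}:T_xM\to T_yM$ for parallel transport along it. The function $\frac12d^2(\cdot,q)$ has gradient $-\exp_x^{-1}q$ at $x$, and we denote its Hessian by $H_q$. We use standard facts from [19–21], among them
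$$d^2(x,q)\ge d^2(x,y)+d^2(y,q)-2\langle\exp_y^{-1}x,\exp_y^{-1}q\rangle.\tag{2}$$

**Definition 1.** A vector field $T$ on $M$ is *Γ-Lipschitz* if $\|P_{y,x}Tx-Ty\|\le\Gamma d(x,y)$ for all $x,y$. It is *monotone with modulus* $\sigma\ge0$ if
$$\langle Tx,\exp_x^{-1}y\rangle+\langle Ty,\exp_y^{-1}x\rangle\le-\sigma d^2(x,y)\qquad\forall x,y.$$
The case $\sigma=0$ is ordinary monotonicity, and $\sigma>0$ is strong monotonicity.

**Proposition 1** (Rauch and Hessian comparison [19]). *Let $\omega(t)=\exp_x tv$, and suppose that $|\langle R(\xi,\omega')\omega',\xi\rangle|\le a^2\|\xi\|^2$ for all $\xi$ along $\omega|_{[0,1]}$. Then $\|(d\exp_x)_v\|\le(\sinh a)/a$, and $I\le H_x\le(a\coth a)I$ at $\omega(1)$.*

For a splitting $M=\mathbb R^k\times M_-$, let $v_-$ be the component of $v$ tangent to $M_-$. We measure the curvature in the direction $v$ by one of two *gauges*.

**(A)** $M$ is symmetric and $\mathbb R^k$ is its Euclidean de Rham factor. Put
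$$\chi(v)=\max_{\|\xi\|=1}|\langle R(\xi,v)v,\xi\rangle|^{1/2}.$$
Let $-\kappa^2$ be the least sectional curvature, and let $h$ be the least constant such that $\kappa\|v_-\|\le h\chi(v)$ for all $v$. If $M$ is flat, put $\kappa=h=1$.

**(B)** The curvature of $M$ is at least $-\kappa^2$, where $\kappa>0$, and the splitting is arbitrary ($k=0$ is allowed). Put $\chi(v)=\kappa\|v_-\|$ and $h=1$.

In both cases, let $\rho(x,y)=\chi(\exp_x^{-1}y)$.

**Lemma 1.** *Each gauge is a seminorm invariant under parallel transport, and $1\le h<\infty$. Moreover:*

*(i) $|\langle R(\xi,v)v,\xi\rangle|\le\chi(v)^2\|\xi\|^2$ and $\chi(v)\le\kappa\|v_-\|\le h\chi(v)$;*

*(ii) ρ satisfies the triangle inequality;*

*(iii) $\langle H_qv,v\rangle\le\|v\|^2+d(x,q)\,\chi(v)\|v_-\|$ for $v\in T_xM$.*

*Proof.* In case (B), ρ is κ times the distance in $M_-$. Part (iii) follows from Hessian comparison in $M_-$ and $a\coth a\le1+a$, and the rest is immediate.

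In case (A), for fixed ξ the quadratic form $v\mapsto-\langle R(\xi,v)v,\xi\rangle$ is nonnegative. Hence χ is a maximum of seminorms. It is parallel because $\nabla R=0$.

Write $M_-=G/G_o$, with $G$ semisimple and Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. For the standard inner product on $\mathfrak g$, the group $\operatorname{Ad}G_o$ is orthogonal and $\operatorname{ad}v$ is symmetric for $v\in\mathfrak p$. If $\mathfrak a\subset\mathfrak p$ is a maximal abelian subspace containing $v$, the eigenvalues of $\operatorname{ad}v$ are $0$ and $\pm\alpha(v)$, where α runs over the restricted roots. Since $R(\xi,v)v=-(\operatorname{ad}v)^2\xi$, we get
$$\chi(v)=\max_\alpha|\alpha(v)|=\ln\|\operatorname{Ad}(\exp v)\|.\tag{3}$$
Thus χ is a norm on $\mathfrak p$, so $h<\infty$. Part (i) holds by the definitions and gives $h\ge1$. By (3) and $G=\exp(\mathfrak p)G_o$, we have $\rho(go,g'o)=\ln\|\operatorname{Ad}(g^{-1}g')\|$. Submultiplicativity of the operator norm gives (ii).

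For (iii), let $X=\exp_x^{-1}q$ and $S=(-R(\cdot,X)X)^{1/2}$. The Jacobi equation has constant coefficients in a parallel frame, so $H_q=S\coth S\le I+S$. The range of $S$ is tangent to $M_-$, and
$$\|Sv\|^2=|\langle R(X,v)v,X\rangle|\le\chi(v)^2d^2(x,q).$$
Hence $\langle Sv,v\rangle=\langle Sv,v_-\rangle\le d(x,q)\chi(v)\|v_-\|$. ∎

**Lemma 2.** *Suppose that $\rho(x,\cdot)\le3/4$ on $[y,z]$, and put $c=\exp_y^{-1}z$. Then:*

*(i) $P_{y,z}\exp_z^{-1}x=\exp_y^{-1}x-Ac$ for a symmetric operator $A$ with $I\le A\le1.181\,I$;*

*(ii) $\|\exp_x^{-1}y-\exp_x^{-1}z\|\ge0.912\,\|c\|$.*

*Proof.* For $a=3/4$ we have $a\coth a<1.181$ and $a/\sinh a>0.912$. For (i), let $A$ be the average of $H_x$ over $[y,z]$ in a parallel frame, and use Proposition 1.

For (ii), the seminorm χ is at most $3/4$ on the straight segment from $\exp_x^{-1}y$ to $\exp_x^{-1}z$. By Proposition 1, $\exp_x$ stretches this segment by at most $(\sinh a)/a$. Its image joins $y$ to $z$. ∎

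The next lemma is the reason why the step size can ignore the curvature.

**Lemma 3.** *Let $M$ be symmetric, with gauge (A). If $T$ is monotone and Γ-Lipschitz on $M$, then $\chi(Tx)\le\Gamma$ for every $x$.*

*Proof.* First let $M$ be a hyperbolic plane of curvature $-a^2$. We must show that $a\|Tx\|\le\Gamma$. Let $0<\lambda<\|Tx\|$. The rays from $x$ whose unit initial velocity ξ satisfies $\langle Tx,\xi\rangle>\lambda$ sweep out a sector. By monotonicity, $\|T\|>\lambda$ on this sector. The sector contains discs of arbitrarily large radius.

In such a disc, consider the concentric circle of radius $t$, with length $L(t)$ and enclosed area $\mathcal A(t)$. Let $\Theta(t)$ be the net change, in one circuit, of the angle between $T$ and a parallel field along the circle. In a parallel frame $T$ is a Γ-Lipschitz function of arclength, as inscribed geodesic polygons show. Therefore $|\Theta(t)|\le\Gamma L(t)/\lambda$.

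By the Gauss–Bonnet theorem, $\Theta(t)\equiv a^2\mathcal A(t)$ modulo $2\pi$, for a suitable orientation. Both sides are continuous in $t$ and tend to $0$ with $t$, so they are equal. Thus
$$a\tanh(at/2)=a^2\mathcal A(t)/L(t)\le\Gamma/\lambda.$$
Now let $t\to\infty$ and $\lambda\to\|Tx\|$.

In general, let $v=(Tx)_-$, which we may assume nonzero. By (3), choose a root α with $|\alpha(v)|=\chi(Tx)$, and let $Z\in\mathfrak a$ be its dual for the Riemannian metric. An $\mathfrak{sl}_2$-subalgebra attached to α gives a complete totally geodesic hyperbolic plane Σ through $x$, tangent to $Z$ and of curvature $-\|Z\|^2$ [20].

Parallel transport in Σ preserves its tangent and normal spaces. So the tangential part of $T|_\Sigma$ is monotone and Γ-Lipschitz on Σ. Its norm at $x$ is at least $|\alpha(v)|/\|Z\|$, and the first case gives $|\alpha(v)|\le\Gamma$. ∎

## 3 Main results

We make the following assumptions.

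- **(H1)** Problem (1) has a solution $p$. We put $D=d(x_0,p)$.
- **(H2)** The field $T$ is Γ-Lipschitz and monotone with modulus $\sigma\ge0$ on all of $M$.

Until Algorithm 3 we take $K=M$, so the solutions are the zeros of $T$. The iteration of [9] is then the following.

> **Algorithm 1** (Tseng's extragradient method)
>
> **Initialization:** Choose $x_0\in M$ and step sizes $\mu_n>0$.
>
> **Step 1.** Compute $y_n=\exp_{x_n}(-\mu_nTx_n)$.
>
> **Step 2.** Compute $x_{n+1}=\exp_{y_n}\mu_n(P_{y_n,x_n}Tx_n-Ty_n)$. Increase $n$ and repeat.

If $Tx_n=0$, the sequence is constant from then on, so the proofs need only consider indices with $Tx_n\ne0$. Put
$$w_n=\exp_{y_n}^{-1}x_n,\quad c_n=\exp_{y_n}^{-1}x_{n+1},\quad t_n=\|Tx_n\|,\quad s_n=\mu_nt_n,\quad g_n=\chi(c_n)\|(c_n)_-\|.$$
Then
$$w_n=\mu_nP_{y_n,x_n}Tx_n,\qquad w_n-c_n=\mu_nTy_n,\qquad\|c_n\|\le\mu_n\Gamma s_n.\tag{4}$$

We state the basic estimate in a form that also covers the constrained case.

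**Lemma 4.** *Let $u\in T_xM$, $u^+\in T_{x^+}M$, $\mu>0$, $y=\exp_x(-\mu u)$ and $\ell=d(x,x^+)$. Suppose that $\rho(x,\cdot)\le3/4$ on $[y,x^+]$, and that*
$$\langle u,\exp_x^{-1}x^+\rangle+\langle u^+,\exp_{x^+}^{-1}x\rangle\le-\sigma\ell^2,\tag{5}$$
$$\|\mu u^+-\exp_{x^+}^{-1}x\|\le0.431\,d(y,x^+).\tag{6}$$
*Then*
$$\mu^2\|u^+\|^2\le\mu^2\|u\|^2-\tfrac58d^2(y,x^+)-2\mu\sigma\ell^2.$$

*Proof.* Let $a=\|\mu u+\exp_x^{-1}x^+\|$, and let $b$ be the left side of (6). Expanding both squares and using (5) gives
$$a^2-b^2\le\mu^2\|u\|^2-\mu^2\|u^+\|^2-2\mu\sigma\ell^2.$$
Since $\mu u=-\exp_x^{-1}y$, Lemma 2(ii) gives $a\ge0.912\,d(y,x^+)$. Finally, $0.912^2-0.431^2>5/8$. ∎

**Lemma 5.** *Assume (H2). If $\mu_n\Gamma\le1/4$ and $\chi(w_n)+\chi(c_n)\le3/4$ for one of the gauges, then*
$$\|c_n\|^2\le\tfrac85\mu_n^2(t_n^2-t_{n+1}^2)\qquad\text{and}\qquad t_{n+1}^2\le(1-\mu_n\sigma)t_n^2.\tag{7}$$

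*Proof.* By Lemma 1(ii), $\rho(x_n,\cdot)\le3/4$ on $[y_n,x_{n+1}]$. Lemma 2(i) and (4) give
$$P_{y_n,x_{n+1}}\big(\mu_nTx_{n+1}-\exp_{x_{n+1}}^{-1}x_n\big)=\mu_n\big(P_{y_n,x_{n+1}}Tx_{n+1}-Ty_n\big)+(A-I)c_n.$$
The right side has norm at most $(0.25+0.181)\|c_n\|$. So Lemma 4 applies with $u=Tx_n$ and $u^+=Tx_{n+1}$, and gives the first inequality. It also gives the second, because $d(x_n,x_{n+1})\ge s_n-\|c_n\|\ge\frac34s_n$. ∎

**Lemma 6.** *For either gauge and every $q\in M$,*
$$d^2(x_{n+1},q)\le d^2(x_n,q)+2\mu_n\langle Ty_n,\exp_{y_n}^{-1}q\rangle-s_n^2+(1+\chi(c_n))\|c_n\|^2+d(x_{n+1},q)\,g_n.\tag{8}$$
*If (H2) holds, $\mu_n\Gamma\le1/4$ and $\chi(c_n)\le1/2$, then*
$$d^2(x_{n+1},q)\le d^2(x_n,q)+2\mu_n\langle Ty_n,\exp_{y_n}^{-1}q\rangle-\tfrac{29}{32}s_n^2+d(x_{n+1},q)\,g_n.\tag{9}$$

*Proof.* On $[y_n,x_{n+1}]$, the distance to $q$ is at most $d(x_{n+1},q)+\|c_n\|$. Taylor's formula and Lemma 1(iii) give
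$$d^2(x_{n+1},q)\le d^2(y_n,q)-2\langle c_n,\exp_{y_n}^{-1}q\rangle+\|c_n\|^2+\big(d(x_{n+1},q)+\|c_n\|\big)g_n.$$
By (2),
$$d^2(y_n,q)\le d^2(x_n,q)+2\langle w_n,\exp_{y_n}^{-1}q\rangle-s_n^2.$$
Combining these with (4) proves (8). Under the extra hypotheses, $(1+\chi(c_n))\|c_n\|^2\le\frac3{32}s_n^2$, which proves (9). ∎

When $q$ is a zero of a monotone field $T$, the inner products in (8) and (9) are nonpositive.

**Lemma 7.** *Assume (H1)–(H2), and let the curvature be bounded below. If $\inf\mu_n>0$ and $\sum\|c_n\|^2<\infty$, then $\sum t_n^2<\infty$ and $\{x_n\}$ converges to a zero of $T$.*

*Proof.* Let $q$ be any zero and $r_n=d(x_n,q)$. By (8) with gauge (B), there is a constant $C$ such that
$$r_{n+1}^2+s_n^2\le r_n^2+C(1+r_{n+1}^2)\|c_n\|^2.$$
In particular, $(1-C\|c_n\|^2)(1+r_{n+1}^2)\le1+r_n^2$, so $\{r_n\}$ is bounded. The error terms are therefore summable. It follows that $\{r_n\}$ converges and $\sum s_n^2<\infty$.

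Hence $\sum t_n^2<\infty$, and every cluster point of the bounded sequence $\{x_n\}$ is a zero. Taking such a cluster point as $q$ gives $r_n\to0$. ∎

We can now prove the main theorem.

**Theorem 1.** *Let $M$ be a symmetric Hadamard manifold, with $h$ as in (A). Let $K=M$, assume (H1)–(H2), and let*
$$0<\mu'\le\mu_n\le\mu''\le\frac1{4\Gamma}.$$
*Put $\theta=\mu''\Gamma$ and $\gamma=\theta^2/(1-\theta^2)\le1/15$. Then Algorithm 1 has the following properties.*

*(i) The sequence $\{x_n\}$ converges to a zero of $T$, the residual $\|Tx_n\|$ is nonincreasing, and $d(x_n,p)\le1.2\,h^\gamma D$.*

*(ii) For every $n\ge0$,*
$$\|Tx_n\|\le\frac{4D}{\mu'\sqrt{n+1}}\,\min\{h,n+1\}^\gamma.$$

*(iii) For every $n\ge0$, $\|Tx_n\|^2\le(1-\mu'\sigma)^n\|Tx_0\|^2$.*

*Proof.* **Step 1: convergence.** By Lemma 3 and (4),
$$\chi(w_n)\le\mu_n\Gamma\le\tfrac14,\qquad\chi(c_n)\le2\mu_n\Gamma\le\tfrac12.$$
So (7) and (9) hold for all $n$. Now (7) gives (iii), the monotonicity of $t_n$, and $\sum\|c_n\|^2<\infty$. Lemma 7 gives convergence.

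**Step 2: the total curvature error.** Lemma 1(i) yields three bounds:
$$g_n\le2\theta\|c_n\|,\qquad g_n\le\kappa\|c_n\|^2,\qquad g_n\le4\mu_n^2\Gamma^2h/\kappa.\tag{10}$$
Put $v_n=(\mu''t_n)^2$ and, for $r>0$,
$$\delta_n(r)=r^{-2}\max\{0,\;rg_n-\tfrac{13}{16}s_n^2\}.$$
Young's inequality and the first bound in (10) give
$$\delta_n(r)\le\frac{4g_n^2}{13s_n^2}\le\frac{16\,\theta^2\|c_n\|^2}{13s_n^2}.$$
By (4) and (7), it follows that
$$\delta_n(r)\le\frac1{208},\qquad\delta_n(r)\le1.97\,\theta^2\,\frac{v_n-v_{n+1}}{v_n}.\tag{11}$$
The second bound in (10) gives $\delta_n(r)\le\frac85(v_n-v_{n+1})\kappa/r$. The third shows that $\delta_n(r)=0$ unless $v_n<5\theta^2hr/\kappa$.

For $0<a\le b$, define
$$\phi_{a,b}(v)=\begin{cases}\min\{\theta^2/v,\ \kappa/a\},&0<v<5\theta^2hb/\kappa,\\0,&v\ge5\theta^2hb/\kappa.\end{cases}$$
We have proved that
$$\delta_n(r)\le1.97\,(v_n-v_{n+1})\,\phi_{a,b}(v_n)\qquad\text{for }a\le r\le b.\tag{12}$$
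Both $\phi_{a,b}$ and $\{v_n\}$ are nonincreasing, so
$$\sum_n(v_n-v_{n+1})\phi_{a,b}(v_n)\le\int_0^\infty\phi_{a,b}(v)\,dv=\theta^2\ln\frac{5ehb}{a}.\tag{13}$$
The curvature κ has cancelled.

**Step 3: the distance bound.** Put
$$E_n^2=d^2(x_n,p)+\tfrac3{32}\sum_{j<n}s_j^2,\qquad B_n=\max_{j\le n}E_j,$$
so that $B_0=D$. We claim that
$$B_{j+1}^2\le B_j^2+B_{j+1}^2\,\delta_j(B_{j+1}).$$
This is trivial if $B_{j+1}=B_j$. Otherwise $B_{j+1}=E_{j+1}\ge d(x_{j+1},p)$, and the claim follows from (9) with $q=p$. Since $\delta_j\le1/208$, we obtain
$$\ln\frac{B_{j+1}}{B_j}\le\frac{104}{207}\,\delta_j(B_{j+1}).\tag{14}$$
Note that $\frac{104}{207}\cdot1.97<1$. Sum (14) over $j<n$, and use (12) and (13) with $a=D$ and $b=B_n$. This gives
$$\ln(B_n/D)\le\theta^2\ln(5ehB_n/D).$$
Hence $B_n\le(5eh)^\gamma D\le1.2\,h^\gamma D$, which completes the proof of (i).

**Step 4: the rate.** Since $t_n$ is nonincreasing,
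$$\tfrac3{32}(n+1)(\mu't_n)^2\le B_{n+1}^2.\tag{15}$$
As $1.2\sqrt{32/3}<4$, this proves (ii) with the factor $h^\gamma$.

For the factor $(n+1)^\gamma$, we may assume that $t_n>D/(\mu'\sqrt{n+1})$. Since $t_0\le\Gamma D$, we then have $v_0/v_n\le(n+1)/16$. By (11) and (14),
$$\ln\frac{B_{n+1}}D\le\theta^2\sum_{j=0}^n\Big(1-\frac{v_{j+1}}{v_j}\Big)\le\theta^2\Big(1+\ln\frac{v_0}{v_n}\Big)\le\theta^2\ln(n+1).$$
Substituting this in (15) finishes the proof. ∎

The same estimate bounds the duality gap without the factor $\sqrt\zeta$ of [11].

**Corollary 1.** *In Theorem 1, let $\mu_n\equiv\mu$, $M=M_1\times M_2$ and $T=(\operatorname{grad}_1F,-\operatorname{grad}_2F)$, where $F$ is geodesically convex–concave. Define the running averages $\bar y_0=y_0$ and $\bar y_n=\exp_{\bar y_{n-1}}\big(\frac1{n+1}\exp_{\bar y_{n-1}}^{-1}y_n\big)$. Then, for every $q=(q^1,q^2)\in M$,*
$$F(\bar y_n^1,q^2)-F(q^1,\bar y_n^2)\le\frac{(1+\ln h)\big(d(p,q)+1.2\,h^\gamma D\big)^2}{\mu(n+1)}.$$

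*Proof.* The number $r=d(p,q)+1.2h^\gamma D$ bounds every $d(x_j,q)$. Sum (9), and use (12) and (13) with $a=b=r$:
$$-2\mu\sum_{j\le n}\langle Ty_j,\exp_{y_j}^{-1}q\rangle\le r^2\big(1+2\theta^2\ln(5eh)\big)\le2r^2(1+\ln h).$$
The function $y\mapsto F(y^1,q^2)-F(q^1,y^2)$ is convex and is at most $-\langle Ty,\exp_y^{-1}q\rangle$. By induction, its value at $\bar y_n$ is at most the mean of its values at $y_0,\dots,y_n$. ∎

If the step size may depend on $M$, much less symmetry is needed. The next result covers all homogeneous Hadamard manifolds and all universal covers of closed manifolds of nonpositive curvature.

**Corollary 2.** *Suppose that the isometry group of $M$ acts cocompactly. There is $\Lambda\ge1$, depending only on $M$, with the following property. If $K=M$, (H1)–(H2) hold and $0<\mu'\le\mu_n\le1/(4\Lambda\Gamma)$, then Algorithm 1 converges to a zero of $T$, and $\|Tx_n\|\le4D/(\mu'\sqrt{n+1})$.*

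*Proof.* The curvature is bounded. Use gauge (B), with $\mathbb R^k$ the Euclidean de Rham factor. For a unit vector $v$ tangent to $M_-$, let $\beta(v)$ be the supremum of $\|P_\omega v-v\|/\operatorname{length}(\omega)$ over closed geodesic polygons ω at the base point of $v$.

The vectors fixed by the holonomy group are exactly those tangent to $\mathbb R^k$, so $\beta>0$. The function β is invariant under isometries. It is also lower semicontinuous, because a polygon can be joined to a nearby base point by a short segment. By cocompactness, $\beta\ge\beta_0>0$.

The Lipschitz condition gives $\|P_\omega Tx-Tx\|\le\Gamma\operatorname{length}(\omega)$, and hence $\beta_0\|(Tx)_-\|\le\Gamma$. Thus $\chi(Tx)\le\Lambda\Gamma$ with $\Lambda=\max\{1,\kappa/\beta_0\}$. The proof of Theorem 1 used symmetry only through Lemmas 1 and 3. It therefore applies with $\Lambda\Gamma$ in place of Γ and with $h=1$. ∎

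Under a lower curvature bound alone, a step size that depends only on Γ and $M$ need not work (Example 2). It is enough to limit the length of the forward step. The curvature then affects only an initial phase.

**Theorem 2.** *Let the curvature of $M$ be at least $-\kappa^2$, let $K=M$, and assume (H1)–(H2). With*
$$\mu_n=\min\Big\{\frac1{4\Gamma},\ \frac1{2\kappa\|Tx_n\|}\Big\},$$
*Algorithm 1 converges to a zero of $T$, and $\|Tx_n\|\le6\Gamma D/\sqrt{n+1}$ for all $n\ge9\kappa^2D^2$.*

*Proof.* Use gauge (B) with $k=0$. Then $\chi(w_n)\le1/2$ and $\chi(c_n)\le1/8$, so (7) and (9) hold. In particular $t_n$ is nonincreasing and $\mu_n\ge\mu_0$. Lemma 7 gives convergence.

Put $E_n^2=d^2(x_n,p)+\frac{29}{32}\sum_{j<n}s_j^2$. By (9), $E_{n+1}^2\le E_n^2+E_{n+1}g_n$, and so $E_{n+1}\le E_n+g_n$. By (7),
$$g_n=\kappa\|c_n\|^2\le\tfrac{16}5\kappa\mu_n^2t_n(t_n-t_{n+1})\le\frac2{5\Gamma}(t_n-t_{n+1}).$$
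Hence $E_n\le1.4D$ and $\sum s_j^2\le\frac94D^2$. Therefore
$$(n+1)\min\Big\{\frac{t_n}{4\Gamma},\frac1{2\kappa}\Big\}^2\le\tfrac94D^2.$$
If $n\ge9\kappa^2D^2$, the minimum must be its first entry, and the bound follows. ∎

When Γ and κ are unknown, the decrease in (7) can be used as an acceptance test.

> **Algorithm 2** (Tseng's method with a residual line search)
>
> **Initialization:** Choose $x_0\in M$, $\eta>0$ and $l\in(0,1)$.
>
> **Iterative step:** Perform Steps 1 and 2 of Algorithm 1 with the largest $\mu_n\in\{\eta,\eta l,\eta l^2,\dots\}$ for which the resulting points satisfy
> $$\|Tx_{n+1}\|^2\le\|Tx_n\|^2-\tfrac58\|P_{y_n,x_n}Tx_n-Ty_n\|^2.$$

**Theorem 3.** *Let the curvature of $M$ be at least $-\kappa^2$, let $K=M$, and assume (H1)–(H2). Then Algorithm 2 is well defined, it converges to a zero of $T$, and $\|Tx_n\|=o(n^{-1/2})$. Its steps satisfy $\mu_n\ge\min\{\eta,l\bar\mu\}$, where*
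$$\bar\mu=\min\{1/(4\Gamma),\,1/(2\kappa\|Tx_0\|)\}.$$
*If $M$ is symmetric, one may take $\bar\mu=1/(4\Gamma)$.*

*Proof.* The test is the first inequality in (7). By induction $t_n\le t_0$, so every trial step $\mu\le\bar\mu$ satisfies the hypotheses of Lemma 5, as in the proofs of Theorems 1 and 2. Such a step passes the test, which gives the lower bound on $\mu_n$.

Summing the tests gives $\sum\|c_n\|^2\le\frac85\eta^2t_0^2$, so Lemma 7 applies. Since $t_n^2$ is nonincreasing and summable, $nt_n^2\to0$. ∎

We now allow constraints. Let $\pi_K$ be the metric projection. The next algorithm differs from the constrained iteration of [9]: it carries the last normal vector into the forward step, a device used in Euclidean space in [22]. It needs one projection per iteration and reduces to Algorithm 1 when $K=M$.

> **Algorithm 3** (Projected variant)
>
> **Initialization:** Choose $x_0\in K$ and $\mu>0$, and put $u_0=Tx_0$.
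>
> **Step 1.** Compute $y_n=\exp_{x_n}(-\mu u_n)$ and $z_n=\exp_{y_n}\mu(P_{y_n,x_n}u_n-Ty_n)$.
>
> **Step 2.** Compute $x_{n+1}=\pi_Kz_n$ and $u_{n+1}=Tx_{n+1}+\mu^{-1}\exp_{x_{n+1}}^{-1}z_n$. Increase $n$ and repeat.

**Remark 1.** The characterization of $\pi_K$ gives
$$\langle u_n-Tx_n,\exp_{x_n}^{-1}q\rangle\le0\qquad\forall q\in K.\tag{16}$$
Hence $\langle Tx_n,\exp_{x_n}^{-1}q\rangle\ge-\|u_n\|\,d(x_n,q)$ on $K$, so $\|u_n\|$ is a computable residual for (1).

**Theorem 4.** *Let the curvature of $M$ be at least $-\kappa^2$, assume (H1)–(H2), and suppose that $\|T\|\le G$ on $K$. Let $\mu\le\min\{1/(4\Gamma),1/(5\kappa G)\}$. Then Algorithm 3 satisfies*
$$(1+\mu\sigma)\|u_{n+1}\|^2\le\|u_n\|^2.$$
*If $K$ has diameter $\Delta\in(0,\infty)$ and $0<\varepsilon<G$, then $\|u_n\|\le\varepsilon$ for all*
$$n\ge30\Big\lceil\log_2\frac G\varepsilon\Big\rceil+\frac{86\,\Delta^2}{\mu^2\varepsilon^2}.$$
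*On a symmetric space without Euclidean factor, one may take $G=h\Gamma/\kappa$ and $\mu=1/(5h\Gamma)$ for every $K$, with κ and $h$ as in (A).*

*Proof.* Use gauge (B) with $k=0$, and suppose inductively that $\|u_n\|\le G$. Then $d(x_n,y_n)\le\mu G$ and $\|Ty_n\|\le\frac54G$. Thus $d(y_n,z_n)\le\frac94\mu G$ and $d(x_n,z_n)\le\frac{13}4\mu G$. Since $x_n\in K$, neither $d(x_{n+1},x_n)$ nor $d(x_{n+1},z_n)$ exceeds $d(x_n,z_n)$. By convexity of the distance, $\rho(x_n,\cdot)$ and $\rho(z_n,\cdot)$ are at most $13/20$ on $[y_n,x_{n+1}]$.

Put $c_n=\exp_{y_n}^{-1}x_{n+1}$. We have $\exp_{y_n}^{-1}z_n=\exp_{y_n}^{-1}x_n-\mu Ty_n$. Applying Lemma 2(i) to $x_n$ and to $z_n$ gives
$$P_{y_n,x_{n+1}}\big(\mu u_{n+1}-\exp_{x_{n+1}}^{-1}x_n\big)=\mu\big(P_{y_n,x_{n+1}}Tx_{n+1}-Ty_n\big)+(A-A')c_n,$$
where $\|A-A'\|\le0.181$. The norm $b_n$ of this vector is at most $0.431\|c_n\|$, which is (6). Inequality (5) follows from (16) and monotonicity. With $s_n=\mu\|u_n\|$ and $\ell_n=d(x_n,x_{n+1})$, Lemma 4 gives
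$$s_{n+1}^2\le s_n^2-\tfrac58\|c_n\|^2-2\mu\sigma\ell_n^2.\tag{17}$$
This closes the induction. Since $s_{n+1}\le\ell_n+b_n$ and $\mu\sigma\le\mu\Gamma\le1/4$, we also have
$$\mu\sigma s_{n+1}^2\le2\mu\sigma\ell_n^2+\tfrac12b_n^2\le s_n^2-s_{n+1}^2,$$
which is the first assertion.

Now let $K$ be bounded. By (16), monotonicity and (1), $\langle u_{n+1},\exp_{x_{n+1}}^{-1}p\rangle\le0$. Hence (2) and (17) give
$$\ell_n^2\le d^2(x_n,p)-d^2(x_{n+1},p)+2\Delta b_n,\qquad b_n^2\le0.3\,(s_n^2-s_{n+1}^2).$$
Take a block of $N=\max\{30,\lceil64\Delta^2/s_j^2\rceil\}$ steps starting at an index $j$ with $s_j>0$. Put $X=\sqrt N s_j/\Delta\ge8$. On this block, $\sum b_n^2\le0.3s_j^2$, and the Cauchy–Schwarz inequality gives $\sum\ell_n^2\le\Delta^2(1+1.1X)$. By Minkowski's inequality,
$$\sqrt N\,s_{j+N}\le\Delta\sqrt{1+1.1X}+\sqrt{0.3}\,s_j\le0.4X\Delta+0.1X\Delta=\tfrac12\sqrt N\,s_j.$$
So each block halves the residual. Among consecutive blocks starting from $j=0$, at most $\lceil\log_2(G/\varepsilon)\rceil$ begin with $s_j>\mu\varepsilon$. Over these blocks, $\sum s_j^{-2}\le\frac43(\mu\varepsilon)^{-2}$. Adding their lengths gives the stated bound.

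The last assertion follows from Lemmas 1(i) and 3. ∎

## 4 Examples

**Example 1** (The constant $h$). In hyperbolic space $\chi(v)=\kappa\|v\|$, so $h=1$.

Next, consider the positive definite $m\times m$ matrices, $m\ge2$, with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. At the identity,
$$|\langle R(U,V)V,U\rangle|=\tfrac14\|UV-VU\|^2.$$
Hence $\chi(V)=\frac12(\lambda_{\max}(V)-\lambda_{\min}(V))$ and $\kappa=1/\sqrt2$. The component $V_-$ is the traceless part of $V$, and $\|V_-\|\le\sqrt m\,\chi(V)$. Thus $h\le\sqrt{m/2}$. Under (H1)–(H2) with $K=M$, Algorithm 1 with $\mu=1/(4\Gamma)$ satisfies
$$\|Tx_n\|\le\frac{16\,(m/2)^{1/30}\,\Gamma D}{\sqrt{n+1}}.$$
The factor $(m/2)^{1/30}$ is less than $2$ for all $m\le10^9$.

**Example 2** (Divergence). Let $M=\mathbb R^2\times\mathbb R$, with cylindrical coordinates $(r,\varphi,z)$ and the metric
$$dr^2+r^2d\varphi^2+\cosh^2r\,dz^2.$$
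This metric is smooth and complete. In the orthonormal frame $e_r,e_\varphi,e_z$, its curvature operator is diagonal with entries $0$, $-1$ and $-(\tanh r)/r$. So $M$ is a Hadamard manifold with curvature in $[-1,0]$. Define
$$T=a(r)\,e_r+r\,e_\varphi+b(r)\,e_z,\qquad a(r)=\frac r{\sqrt{1+r^2}},\qquad b(r)=\frac{r^2}{2(1+r^2)^2}.$$
This field is smooth on $M$, and its zero set is the axis $r=0$.

**Theorem 5.** *The field $T$ is monotone and $3$-Lipschitz. For all $0<\mu'\le\mu''$ there are $\lambda,r_*>0$ with the following property. If $\mu_n\in[\mu',\mu'']$ and $r(x_0)\ge r_*$, then Algorithm 1 satisfies $r(x_n)\ge(1+\lambda)^nr(x_0)$.*

*Proof.* Off the axis,
$$\nabla_{e_r}T=a'e_r+e_\varphi+b'e_z,\qquad\nabla_{e_\varphi}T=-e_r+\frac ar e_\varphi,\qquad\nabla_{e_z}T=\tanh r\,(-be_r+ae_z).$$
The seven coefficients have absolute value at most $1$, so $\|\nabla T\|\le3$. Moreover,
$$\langle\nabla_\xi T,\xi\rangle=a'\xi_r^2+\frac ar\xi_\varphi^2+a\tanh r\,\xi_z^2+(b'-b\tanh r)\xi_r\xi_z.$$
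We have $|b'|\le r(1+r^2)^{-2}$, $b\le\frac12r(1+r^2)^{-3/2}$ and $\tanh r\ge a$. Therefore
$$(b'-b\tanh r)^2\le\frac{9r^2}{4(1+r^2)^3}\le\frac{4r^2}{(1+r^2)^{5/2}}\le4aa'\tanh r,$$
and the quadratic form is nonnegative. Both properties extend to the axis by continuity. Integration along geodesics proves the first assertion.

Choose $\lambda>0$ with $(1+2\lambda)^2<1+\mu'^2$. Consider one iteration $x\to y\to x^+$ with step $\mu\in[\mu',\mu'']$, and let $r,\bar r,r^+$ be the radii of the three points. Below, "large" depends only on $\mu'$, $\mu''$ and λ.

The Hessian of $r^2/2$ has eigenvalues $1$, $1$ and $r\tanh r$. It is nonnegative everywhere and at least $I$ where $r\ge2$. Along $\omega(t)=\exp_x(-tTx)$, convexity gives $r(\omega(t))^2\ge r^2-2rt$. For large $r$, the segment $[x,y]$ therefore stays in the region of radius at least $2$. Since $\|Tx\|\ge r$, it follows that
$$\bar r^2\ge r^2-2r\mu+\mu^2r^2\ge(1+2\lambda)^2r^2\tag{18}$$
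for large $r$.

The field $\partial_z$ is Killing, so its inner product with the velocity of any geodesic is constant. Let $v=P_{y,x}Tx-Ty$. Since $P_{y,x}Tx=-\omega'(\mu)$, we get
$$\langle v,\partial_z\rangle=b(r)\cosh r-b(\bar r)\cosh\bar r.$$
We have $b\le1$, and $b(\bar r)\ge1/(8\bar r^2)$ for $\bar r\ge1$. So (18) gives, for large $r$,
$$|\langle v,\partial_z\rangle|\ge\frac{\cosh\bar r}{16\bar r^2},\qquad\|v\|\le\|Tx\|+\|Ty\|\le4\bar r.$$
The same conservation law along $t\mapsto\exp_ytv$ gives $|\langle v,\partial_z\rangle|\le\|v\|\cosh r^+$. Hence $\cosh r^+\ge\cosh\bar r/(64\bar r^3)$, and
$$r^+\ge\bar r-\ln(128\bar r^3)\ge(1+\lambda)r$$
for large $r$. Induction completes the proof. ∎

**Remark 2.** Monotone fields are pseudomonotone. In each of the three algorithms of [9], the step sizes stay in a compact subinterval of $(0,\infty)$ determined by Γ and the parameters; see [9, Lemmas 6 and 8]. With $K=M$, Theorem 5 therefore contradicts Theorems 1, 2 and 3 of [9] for every admissible choice of parameters.

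## 5 Conclusions

For zeros of monotone, globally Lipschitz fields, Tseng's method converges with the step size $1/(4\Gamma)$ on every symmetric Hadamard manifold. On each such manifold, its last-iterate rate has the Euclidean order in both $D$ and $n$. On a general Hadamard manifold, even one of bounded curvature, no step size depending only on Γ and the manifold need work. Under a lower curvature bound, clipping or a residual line search restores convergence.

The positive results use monotonicity between consecutive iterates, and they make no claim about pseudomonotone fields. For $K\ne M$ they concern Algorithm 3, not the constrained iteration of [9]. We have not determined the largest admissible step size, or whether the factor $\min\{h,n+1\}^\gamma$ can be removed.

## References

1. Stampacchia, G.: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris 258, 4413–4416 (1964)
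2. Korpelevich, G.M.: An extragradient method for finding saddle points and for other problems. Èkon. Mat. Metody 12, 747–756 (1976)
3. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431–446 (2000)
4. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022)
5. Cai, Y., Oikonomou, A., Zheng, W.: Finite-time last-iterate convergence for learning in multi-player games. In: NeurIPS (2022)
6. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: COLT (2020)
7. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. 52, 1491–1498 (2003)
8. Chen, J., Liu, S., Chang, X.: Tseng's extragradient methods for variational inequality on Hadamard manifolds. Appl. Anal. (2019). doi:10.1080/00036811.2019.1695783
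9. Khammahawong, K., Kumam, P., Chaipunya, P., Plubtieng, S.: New Tseng's extragradient methods for pseudomonotone variational inequality problems in Hadamard manifolds. Fixed Point Theory Algorithms Sci. Eng. (2021)
10. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. 170, 1068–1074 (2016)
11. Zhang, P., Zhang, J., Sra, S.: Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. SIAM J. Optim. 33 (2023)
12. Jordan, M.I., Lin, T., Vlatakis-Gkaragkounis, E.V.: First-order algorithms for min-max optimization in geodesic metric spaces. In: NeurIPS (2022). arXiv:2206.02041
13. Martínez-Rubio, D., Roux, C., Criscitiello, C., Pokutta, S.: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186
14. Hu, Z., Wang, G., Wang, X., Wibisono, A., Abernethy, J., Tao, M.: Extragradient type methods for Riemannian variational inequality problems. In: AISTATS, PMLR 238, 2080–2088 (2024)
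15. Cai, Y., Jordan, M.I., Lin, T., Oikonomou, A., Vlatakis-Gkaragkounis, E.V.: Curvature-independent last-iterate convergence for games on Riemannian manifolds. arXiv:2306.16617
16. Roux, C., Martínez-Rubio, D., Pokutta, S.: Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381
17. Martínez-Rubio, D., Roux, C., Pokutta, S.: Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429
18. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959
19. Sakai, T.: Riemannian Geometry. Am. Math. Soc., Providence (1996)
20. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
21. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
22. Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In: ICML (2024)
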